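\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Learning to Be Gaussian: A Bernstein--von Mises Theorem\\
for Meta Learning without Posterior Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
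Frequentist guarantees for networks trained on simulated tasks are usually derived by showing that the network approximates the Bayes rule. We show that asymptotic normality and coverage follow from risk minimization itself, even when the Bayes rule is out of reach. We consider $n$ i.i.d.\ observations in $\mathbb R^{d_X}$ from a regular model with a parameter of fixed dimension $d$, and assume that some network of size $W_0\ge n^{1+d/2}d_X$ is root-$n$ consistent. No smoothness in the observation is needed, and $d_X$ may grow with $n$. For every $W\ge W_0$, networks of size $W$ cannot distinguish the posterior from a Gaussian distribution whose center and covariance form a valid frequentist procedure. At any fixed accuracy, this procedure is computed by a network of size $O(W)$. It follows that, at all but a bounded number of dyadic sizes, every near minimizer of the logarithmic loss is approximately this Gaussian distribution, and every near minimizer of the squared-error loss is approximately linear and normal. For ReLU networks, empirical risk minimization with a simple choice of size and a number of tasks polynomial in $W_0$ yields asymptotically normal estimators and credible intervals with correct frequentist coverage, in probability over the task parameter. These conclusions hold even in a model where every ReLU network of subexponential size has asymptotically at least twice the Bayes risk.
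\end{abstract}

\section{Introduction}\label{sec:intro}

An estimate is of little scientific use without a reliable statement of its error. In parametric models, such statements rest on the asymptotic normality of the maximum likelihood estimator (MLE) and on the Bernstein--von Mises theorem, which turns credible intervals into confidence intervals \citep{vdv}. Meta learning replaces these procedures by a neural network that is trained on simulated pairs of parameters and datasets and returns a point estimate \citep{sainsbury} or a posterior density \citep{papamakarios}. It is then natural to ask whether the output of the network can be trusted in the same way.

\citet{liyang} give a positive answer for point estimation when the network can approximate the Bayes rule. They compare the trained network with the posterior mean, and the posterior mean with the MLE. For a parameter in $\mathbb R^d$, observations in $\mathbb R^{d_X}$ and a score with $r$ derivatives in both arguments, their networks have about $n^{(d+d_X)/(2r)}$ parameters. When an observation is an image or a genome, however, there is little reason to expect a network of feasible size to extract all of its Fisher information. If the network extracts only half, the comparison with the MLE gives no limit distribution. Nor is normality implied by a root-$n$ rate together with calibration. A sample mean rounded to the grid $n^{-1/2}\mathbb Z$ has the right rate, and the posterior given this statistic is exactly calibrated under the prior, but neither is asymptotically Gaussian.

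We show that approximation of the Bayes rule can be dispensed with. To illustrate, let $\R(F)$ be $n$ times the mean squared error of an estimator $F$, averaged over tasks, and let $\R^*(W)$ be its infimum over all networks of size $W$. The usual analysis starts from the identity
\[
\E\bigl[n\|F-F^*\|_2^2\bigr]=\R(F)-\R(F^*),
\]
where $F^*$ is the posterior mean. We prove that every network $F$ of size $W$ satisfies
\begin{equation}\label{eq:intro}
\E\bigl[1\wedge n\|F-T\|_2^2\bigr]\le C\bigl\{\R(F)-\R^*(\varepsilon^{-\kappa}W)+\varepsilon\bigr\},
\end{equation}
where $T$ is approximately normal around the true parameter, and $C$ and $\kappa$ do not depend on $n$, $d_X$, $W$ or $\varepsilon$. The benchmark is now a network that is larger by a constant factor. An estimator that is visibly non-Gaussian can therefore be improved by a constant-factor enlargement. Since $\R^*(W)$ is bounded and monotone in $W$, the best network can be improved in this way at only a bounded number of dyadic sizes.

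The same principle applies to posterior learning. A network trained under logarithmic loss, with no restriction to a Gaussian shape, becomes Gaussian in total variation, and its covariance matches the sampling covariance of its center. Its credible intervals are thus asymptotically valid confidence intervals, although they may be wider than those of the true posterior. \citet[Section~5]{liyang} ask how accurately the center and covariance of the posterior have to be learned to obtain frequentist coverage. In our setting, neither has to be learned correctly to first order.

Both conclusions come from a version of the Bernstein--von Mises theorem for observers of bounded size (Theorem~\ref{thm:bvm}). To prove it, we split the data into a bounded number of blocks, pad each block with simulated observations, and apply a given network to the padded datasets. This exposes the part of the score that the network can detect, and one-step estimation with this part produces $T$. The features are collected by the boosting argument of \citet{ttv}, and the count of exceptional sizes follows \citet{blasiok}. What is new is that a bounded number of evaluations suffices for all $n$, and that the result is a Gaussian shift experiment. Appendix~\ref{app:related} discusses earlier work.

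Our results require a regular model of fixed dimension $d$, a Lipschitz task density, a root-$n$ consistent initial network, and sizes of at least $n^{1+d/2}d_X$. As in \citet{liyang}, training means approximate global risk minimization, and the guarantees hold in probability over the task parameter, not at every parameter value. Our minimization ranges over all network graphs of a given size.

\medskip
\noindent{\bf Notation.}
We write $Qg=\int g\,dQ$ and $\|g\|_Q^2=Q\|g\|_2^2$. The map $\clip_b$ truncates each coordinate to $[-b,b]$. For laws on $\mathbb R^d$, $d_{\rm C}(P,Q)$ is the supremum of $|P(A)-Q(A)|$ over convex sets $A$. A normal law is identified with its density, and $Z\sim\N(0,I_d)$ is independent of all other variables. The positive constants $c$, $C$, $\kappa$ and $\varepsilon_0$ depend only on the quantities $d$, $K$, $\Theta$ and $\pi$ introduced below, and $c$ and $C$ may vary between occurrences.

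\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:setup} defines the losses, the network classes and the training rule. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} lists open questions. The appendices review the literature and contain all proofs.

\section{Meta Learning with Networks of Limited Size}\label{sec:setup}

\subsection{Meta learning formulation}

Let $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$, be a model on $\X\subseteq\mathbb R^{d_X}$. A task is a pair $(\theta,X^n)$, where $\theta\sim\pi$ and $X^n=(X_1,\ldots,X_n)\sim P_\theta^n$. We denote its law by $\QQ_n$ and take expectations under this law unless stated otherwise. The model and $d_X$ may depend on $n$, whereas $d$, $\Theta$ and $\pi$ are fixed. For an estimator $F$ and a conditional density $q$, the training risks are
\[
\R_{\rm est}(F)=n\,\E\|F(X^n)-\theta\|_2^2,\qquad
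\R_{\rm post}(q)=\E[-\log q(\theta\mid X^n)]+\frac d2\log n .
\]
Both are normalized to be of order one.

\subsection{Network classes}

A \emph{network} is a directed acyclic graph of affine units and ReLU units with real weights. Except in Theorem~\ref{thm:trained} and Proposition~\ref{prop:hard}, it may also contain units from any fixed collection of measurable maps, such as products, softmax and normalization. Transformers and the residual recurrent deep sets of \citet{liyang} are then included. The \emph{size} is the number of nodes and edges, so a shared weight is counted each time it is used.

Let $\F_{\rm est}(W)$ consist of the networks on $\X^n$ of size at most $W$ with values in the smallest rectangle containing $\Theta$. Let $\F_{\rm post}(W)$ consist of the functions $q$ for which $(x^n,\theta)\mapsto\log q(\theta\mid x^n)$ is a network of size at most $W$ and, for all $x^n\in\X^n$,
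\[
\int_{\mathbb R^d}q(\theta\mid x^n)\,d\theta\le1,\qquad \sup_{\theta\in\Theta}|\log q(\theta\mid x^n)|\le n .
\]
Allowing total mass below one spares a ReLU network from computing an exact normalizing constant. We omit the subscripts in statements that apply to both losses, and put $\R^*(W)=\inf_{G\in\F(W)}\R(G)$.

\subsection{Meta training}\label{sec:training}

Let $\widehat\R_M$ be the empirical version of $\R$ on a set $\mathcal D_M$ of $M$ independent tasks. Given a base size $W_0$, put
\[
\Lambda=\lceil\log n\rceil,\qquad \eta=(\log n)^{-1/2},\qquad W_j=\Lambda^jW_0 .
\]
Let $\widehat G_j$ minimize $\widehat\R_M$ over $\F(W_j)$ up to an optimization error $\varepsilon_{\rm opt}$. We enlarge the network until this no longer helps, and return $\widehat G_{\widehat\jmath}$, where
\begin{equation}\label{eq:stop}
\widehat\jmath=\min\bigl\{j\ge1:\widehat\R_M(\widehat G_j)-\widehat\R_M(\widehat G_{j+1})\le\eta\bigr\}.
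\end{equation}
The result is denoted by $\widehat F$ under squared-error loss and by $\widehat q$ under logarithmic loss.

\section{Theoretical Guarantees}\label{sec:theory}

The following assumptions are in force throughout, with a constant $K\ge1$ that does not depend on $n$.

\begin{assumption}[Regularity]\label{a:regular}
For each $\theta\in\Theta$ there is a score $s_\theta:\X\to\mathbb R^d$ with $P_\theta s_\theta=0$ and $P_\theta\|s_\theta\|_2^4\le K^4$. Whenever $\theta'\in\Theta$ and $\|\theta'-\theta\|_2\le1/K$, we have $P_{\theta'}\ll P_\theta$ and
\[
\Bigl\|\frac{dP_{\theta'}}{dP_\theta}-1-(\theta'-\theta)^\top s_\theta\Bigr\|_{P_\theta}\le K\|\theta'-\theta\|_2^2 .
\]
\end{assumption}

\begin{assumption}[Task distribution]\label{a:prior}
The set $\Theta$ is compact and convex with nonempty interior, and $\pi$ has a Lipschitz density on $\Theta$.
\end{assumption}

\begin{assumption}[Initial estimator]\label{a:pilot}
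For some $W_0\ge n^{1+d/2}d_X$, there is $F_0\in\F_{\rm est}(W_0)$ with $\sup_{\theta\in\Theta}\E_\theta\|\sqrt n(F_0-\theta)\|_2^4\le K^4$.
\end{assumption}

Assumption~\ref{a:regular} involves only the dependence on $\theta$, so the score can be an arbitrarily complicated function of the observation. The network $F_0$ is used only in the proofs. It exists, with $W_0=O(n^{1+d/2}d_X)$, if a network of size $O(d_X)$ computes a bounded $d$-dimensional moment function whose mean map has a Lipschitz inverse, with both bounds uniform in $n$. Indeed, one can approximate this inverse within $n^{-1/2}$ by Lemma~\ref{lem:lip}, evaluate it at the sample moment, and clip the result. In particular, our assumptions hold in the parameter estimation setting of \citet{liyang}.

\subsection{Gaussian approximation of the posterior}

The classical Bernstein--von Mises theorem says that no test can tell the true parameter from a Gaussian draw centered at the MLE. If the tests are restricted to networks of size $W$, the center can be replaced by a network of comparable size.

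\begin{theorem}[Bernstein--von Mises theorem at a given size]\label{thm:bvm}
Suppose Assumptions~\ref{a:regular}--\ref{a:pilot} hold, $n^{-1/40}\le\varepsilon\le\varepsilon_0$ and $W\ge W_0$. There are a network $X^n\mapsto(T,\widehat V)$ of size at most $C\varepsilon^{-48}W$ and a deterministic function $V$ on $\Theta$, where $\|T\|_2\le C$ and $\widehat V$ and $V$ are symmetric matrices with eigenvalues in $[1/C,C]$, with the following properties.

\textup{(a)} Every network $\varphi:\X^n\times\mathbb R^d\to[0,1]$ of size at most $W$ satisfies
\[
\bigl|\E\,\varphi(X^n,\theta)-\E\,\varphi(X^n,T+n^{-1/2}\widehat V^{1/2}Z)\bigr|\le C\varepsilon .
\]

\textup{(b)} We have $\QQ_n\{\widehat V\ne V(\theta)\}\le C\varepsilon$, $\E\|\sqrt n(T-\theta)\|_2^4\le C$, and
\[
\int d_{\rm C}\bigl[\mathcal L\{\sqrt n(T-\theta)\mid\theta\},\N\{0,V(\theta)\}\bigr]\,\pi(d\theta)\le C\varepsilon .
\]
\end{theorem}

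Part~(a) is Bayesian: to a network of size $W$, the law $\N(T,\widehat V/n)$ looks like the posterior. Part~(b) is frequentist, since it describes $(T,\widehat V)$ conditionally on $\theta$. We have not optimized the exponents. What matters below is that the ratio of the two sizes is free of $n$.

\subsection{Posterior learning and parameter estimation}

Applying Theorem~\ref{thm:bvm}(a) to the training loss shows that a network pays in risk for any departure from this Gaussian rule.

\begin{theorem}[Networks that cannot be improved are Gaussian]\label{thm:gap}
Suppose Assumptions~\ref{a:regular}--\ref{a:pilot} hold, $n^{-1/80}\le\varepsilon\le\varepsilon_0$ and $W\ge W_0$. For $G\in\F(W)$, put
\[
\Delta(G)=\R(G)-\R^*(\varepsilon^{-\kappa}W)+\varepsilon .
\]
There are a network $(T,\widehat V)$ of size at most $\varepsilon^{-\kappa}W$ and a function $V$, satisfying the eigenvalue bounds and part~\textup{(b)} of Theorem~\ref{thm:bvm}, and functions $\xi_\theta$ with $P_\theta\xi_\theta=0$, such that the following hold.

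\textup{(a)} Every $q\in\F_{\rm post}(W)$ satisfies
\[
\E\bigl\|q(\cdot\mid X^n)-\N(T,\widehat V/n)\bigr\|_{L^1}^2\le C\Delta(q).
\]

\textup{(b)} Every $F\in\F_{\rm est}(W)$ satisfies $\E[1\wedge n\|F-T\|_2^2]\le C\Delta(F)$ and
\[
\E\Bigl[1\wedge\Bigl\|\sqrt n(F-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\xi_\theta(X_i)\Bigr\|_2^2\Bigr]\le C\Delta(F)^{1/2}.
\]
\end{theorem}

Apart from $\varepsilon$, the quantity $\Delta(G)$ is the sum of the excess risk of $G$ within its own class and the gain from enlarging that class. It contains no approximation error. Part~(b) also shows that the additive structure of a one-step estimator, which \citet{liyang} build into their architecture, emerges from risk minimization in a class that is not even constrained to be permutation invariant.

\begin{corollary}[Few sizes are exceptional]\label{cor:few}
Suppose Assumptions~\ref{a:regular}--\ref{a:pilot} hold and $n^{-1/80}\le\varepsilon\le\varepsilon_0$. For all but $C\varepsilon^{-1}\log(1/\varepsilon)$ of the sizes $W=2^jW_0$, $j=0,1,2,\ldots$, every $G\in\F(W)$ with $\R(G)\le\R^*(W)+\varepsilon$ satisfies $\Delta(G)\le3\varepsilon$.
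\end{corollary}

\noindent{\bf Guarantees for a trained network.}
The rule~\eqref{eq:stop} avoids the exceptional sizes using the training tasks alone. In the next result, $(\theta,X^n)$ is a new task, independent of $\mathcal D_M$.

\begin{theorem}[Frequentist validity of meta learning]\label{thm:trained}
Consider ReLU networks. Suppose Assumptions~\ref{a:regular}--\ref{a:pilot} hold, $n\to\infty$, $M\ge n^3W_0^3$ and $\varepsilon_{\rm opt}=o(\eta)$. With probability tending to one, the selected size is at most $W_0n^{o(1)}$. For each loss there is a function $V_n$, depending on the selected size and with eigenvalues in $[1/C,C]$, such that the following limits hold in probability.

\textup{(a)} Under squared-error loss,
\begin{equation}\label{eq:normal}
d_{\rm C}\bigl[\mathcal L\{\sqrt n(\widehat F-\theta)\mid\theta,\mathcal D_M\},\N\{0,V_n(\theta)\}\bigr]\to0,
\end{equation}
and $\sqrt n(\widehat F-\theta)-n^{-1/2}\sum_i\xi_{n,\theta}(X_i)\to0$ for centered functions $\xi_{n,\theta}$ that depend on the selected size.

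\textup{(b)} Under logarithmic loss, there is a statistic $T_n$ that satisfies~\eqref{eq:normal} in place of $\widehat F$ and for which
\[
\bigl\|\widehat q(\cdot\mid X^n)-\N\{T_n,V_n(\theta)/n\}\bigr\|_{L^1}\to0 .
\]
Consequently, for each coordinate $a$ and each $\alpha\in(0,1)$,
\begin{equation}\label{eq:coverage}
\PP\Bigl\{\int_{\vartheta_a\le\theta_a}\widehat q(\vartheta\mid X^n)\,d\vartheta\le\alpha\Bigm|\theta,\mathcal D_M\Bigr\}\to\alpha .
\end{equation}
\end{theorem}

By~\eqref{eq:coverage}, intervals between marginal quantiles of $\widehat q$ have asymptotically their nominal coverage given $\theta$. This is stronger than Bayesian calibration, in which undercoverage at some parameters can be offset by overcoverage at others.

The limit~\eqref{eq:normal} has the same form as that in Theorem~2 of \citet{liyang}, with $V_n(\theta)$ in place of the inverse Fisher information. When $W_0=O(n^{1+d/2}d_X)$, our network size and number of tasks are polynomial in $n$ and $d_X$ jointly. For analytic models with fixed $d_X$, their bounds are much smaller. We lose no efficiency when it is attainable: the proof gives $\R(\widehat F)\le\R^*(W_0)+o_P(1)$, so $\widehat F$ approaches the Bayes risk whenever some network of size $W_0$ does.

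\subsection{A model in which the Bayes rule is out of reach}

The next result shows that Theorem~\ref{thm:trained} cannot be proved by comparison with the posterior or the MLE.

\begin{proposition}[Validity without efficiency]\label{prop:hard}
Let $\pi$ be uniform on $\Theta=[-1/2,1/2]$. There is a sequence of models with $d_X=n+2$ and Fisher information $I(\theta)=2/(1-\theta^2)$ that satisfies Assumptions~\ref{a:regular}--\ref{a:pilot} with $W_0=O(n^{5/2})$, such that, for ReLU networks,
\[
\R_{\rm est}(F^*)\le\int I^{-1}d\pi=\frac{11}{24},\qquad
\R_{\rm est}^*(2^{n/3})\ge\frac{11}{12}-o(1).
\]
In both parts of Theorem~\ref{thm:trained}, $\int V_n\,d\pi\ge2\int I^{-1}d\pi-o_P(1)$.
\end{proposition}

In this model, the limiting variance of the learned posterior is on average at least twice that of the true posterior, and yet its intervals have asymptotically exact coverage.

\section{Discussion}\label{sec:discussion}

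Our results separate two properties that likelihood theory delivers together. The efficiency of a learned rule depends on how much of the score a network can compute. Its normality and coverage require only that enlarging the network has stopped paying off.

Some questions remain open. The condition $W_0\ge n^{1+d/2}d_X$ comes from storing simulated data for each cell of a grid in $\Theta$, and it may be avoidable when the simulator is itself a small network. We do not know whether exceptional sizes actually occur for ReLU networks, or whether gradient descent on a fixed architecture produces a small value of $\Delta$. Finally, one may ask whether a trained model selector follows the Bayesian information criterion of the Gaussian experiment in Theorem~\ref{thm:bvm}. This would require a moderate deviation version of that theorem.

\begin{thebibliography}{99}\small
\bibitem[Anthony and Bartlett(1999)]{ab} Anthony, M. and Bartlett, P.~L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.
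\bibitem[Ball(1993)]{ball} Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 10:411--420.
\bibitem[Bentkus(2003)]{bentkus} Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 113:385--402.
\bibitem[B{\l}asiok et~al.(2024)]{blasiok} B{\l}asiok, J., Gopalan, P., Hu, L., Kalai, A.~T., and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}. arXiv:2304.09424.
\bibitem[Dwork et~al.(2021)]{oi} Dwork, C., Kim, M.~P., Reingold, O., Rothblum, G.~N., and Yona, G. (2021). Outcome indistinguishability. In \emph{STOC}.
\bibitem[Dwork and Tankala(2025)]{super} Dwork, C. and Tankala, P. (2025). Supersimulators. arXiv:2509.17994.
\bibitem[Frazier et~al.(2018)]{frazier} Frazier, D.~T., Martin, G.~M., Robert, C.~P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105:593--607.
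\bibitem[Gopalan et~al.(2023)]{lossoi} Gopalan, P., Hu, L., Kim, M.~P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr} H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}.
\bibitem[Jiang et~al.(2026)]{jiang} Jiang, H., Wang, Y., and Yang, Y. (2026). Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119.
\bibitem[Li and Fearnhead(2018)]{lifearnhead} Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105:285--299.
\bibitem[Li and Yang(2026)]{liyang} Li, X. and Yang, Y. (2026). Learning to infer: Statistical inference through meta learning. arXiv:2611.33742.
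\bibitem[Marcussen et~al.(2025)]{mpv} Marcussen, C., Putterman, A., and Vadhan, S. (2025). Characterizing the distinguishability of product distributions through multicalibration. In \emph{CCC}.
\bibitem[Papamakarios and Murray(2016)]{papamakarios} Papamakarios, G. and Murray, I. (2016). Fast $\varepsilon$-free inference of simulation models with Bayesian conditional density estimation. In \emph{NeurIPS}.
\bibitem[R\"odder et~al.(2025)]{rodder} R\"odder, A., Hentschel, M., and Engelke, S. (2025). Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508.
\bibitem[Sainsbury-Dale et~al.(2024)]{sainsbury} Sainsbury-Dale, M., Zammit-Mangion, A., and Huser, R. (2024). Likelihood-free parameter estimation with neural Bayes estimators. \emph{Amer. Statist.}, 78:1--14.
\bibitem[Trevisan et~al.(2009)]{ttv} Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}.
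\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Related Literature}\label{app:related}

\noindent{\bf Neural estimators and summary statistics.}
\citet{rodder} and \citet{liyang} analyze neural estimators by bounding their distance from the Bayes rule. Limit theory for inefficient procedures is available when a suitable summary statistic is given. \citet{frazier} and \citet{lifearnhead} obtain Gaussian limits in approximate Bayesian computation from a central limit theorem for the summary. \citet{jiang} relate Deep Sets with regular encoders to the generalized method of moments and prove an oracle inequality over the encoder class. In these works, normality originates in an assumption on the summary or in the mean pooling layer. In ours, the network is arbitrary and normality is a consequence of its optimality.

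\medskip
\noindent{\bf Indistinguishability and multicalibration.}
\citet{ttv} use boosting to simulate any bounded function against a given class of tests; see also \citet{hkrr}. Theorem~\ref{thm:bvm}(a) is a form of outcome indistinguishability \citep{oi}, and using the loss as a test is an idea of \citet{lossoi}. \citet{blasiok} show that loss minimization gives multicalibration at all but a few network sizes, and that a data-driven choice of size avoids the exceptions. Corollary~\ref{cor:few} and the rule~\eqref{eq:stop} adapt their argument. These results concern averages over the joint law of features and labels, and give neither a Gaussian shape nor a sampling distribution conditional on the parameter. \citet{mpv} and \citet{super} reduce the distinguishability of two product distributions to that of two surrogates. A direct reduction to single observations needs accuracy of order $1/n$ for each of them, and so has an overhead that grows with $n$. We avoid this by working with blocks and local alternatives, and by bounding the H\'ajek projection of the test in $L^2$ \citep[Chapter~11]{vdv}.

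\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Overview and preliminary results}\label{app:prelim}

We divide $\Theta$ into small cells. In each cell, we replace the score of a block by a computable function $f$ and show that the resulting surrogate model is nearly a Gaussian shift. We then improve $f$ until no network of size $W$ separates the surrogate from the true model. The three lemmas in this subsection are proved in Appendix~\ref{app:lemmas}.

\medskip
\noindent{\bf Blocks and cells.}
Put $L=\lfloor1/\varepsilon\rfloor$, $J=L^{20}$ and $m=\lfloor n/J\rfloor$. By the choice of $\varepsilon_0$, we may assume that $L$ exceeds any given constant. Split the first $mJ$ observations into blocks $Y_1,\ldots,Y_J$ of length $m$. Since $n\ge J^2$, fewer than $m$ observations are left over.

The \emph{cells} are those cubes $\theta_k+n^{-1/2}[-L,L)^d$ of a regular grid whose closures lie in $\Theta$. There are $N\le Cn^{d/2}$ cells. Let $\pi_k$ be the mass of cell $k$, and write $\theta=\theta_k+h/\sqrt n$ within it. By Assumption~\ref{a:prior}, discarding the part of $\Theta$ outside the cells and making $h$ uniform within each cell changes $\pi$ by at most $CL/\sqrt n\le C/L$ in total variation.

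Fix a cell and suppress the index $k$. Let $Q=P_{\theta_k}^m$, and write $g^\circ=g-Qg$ for a function $g$ of one block. Define
\[
S(y)=\sqrt{J/n}\sum_{i=1}^m s_{\theta_k}(y_i),\qquad \bar S=\clip_{L^2}S .
\]
For a scalar function $u$ with $|u^\circ|\le\sqrt J/2$, let $\PP[u]$ be the law of a dataset whose blocks are independent with $Q$-density $1+u^\circ/\sqrt J$ and whose leftover observations are independent draws from $P_{\theta_k}$. If $f:\X^m\to[-L^2,L^2]^d$ and $h\in[-L,L]^d$, then $|h^\top f^\circ|\le2dL^3$, so $\PP[h^\top f]$ is well defined.

\begin{lemma}[Local expansion]\label{lem:local}
For $h\in[-L,L]^d$ and $\theta=\theta_k+h/\sqrt n$,
\[
\Bigl\|\frac{dP_\theta^m}{dQ}-1-\frac{h^\top\bar S^\circ}{\sqrt J}\Bigr\|_Q\le\frac C{L\sqrt J},\qquad
\bigl\|P_\theta^n-\PP[h^\top\bar S]\bigr\|_{\rm TV}\le\frac CL .
\]
Moreover, $\|\bar S\|_Q\le C$.
\end{lemma}

\noindent{\bf Padded features.}
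Take $\psi:\X^n\to[-1,1]$ and $J$ fixed datasets. Let $\psi_j(y)$ be the value of $\psi$ on the $j$th of these datasets after its $j$th block has been replaced by $y$. We call
\[
\Gamma=\frac1{\sqrt J}\sum_{j=1}^J\psi_j^\circ
\]
a \emph{padded feature} of $\psi$. It is a function of one block and costs $J$ evaluations of $\psi$.

\begin{lemma}[Padding]\label{lem:pad}
Draw the $J$ datasets independently from $\PP[u]$, where $\sup|u^\circ|<\sqrt J/2$. Then $\E\|\Gamma\|_Q^2\le3$, and for every bounded function $v$,
\[
\frac d{dt}\PP[u+tv]\psi\Big|_{t=0}=\E\,Q(\Gamma v).
\]
\end{lemma}

Put $A=2d(K+1)$ and $\psi^{(a)}=\clip_1\{\sqrt n(F_{0,a}-\theta_{k,a})/A\}$ for $a=1,\ldots,d$. We call $f:\X^m\to[-L^2,L^2]^d$ \emph{balanced} if $\|\bar S-f\|_Q\le\|\bar S\|_Q$ and
\begin{equation}\label{eq:balanced}
\|Q\{g(\bar S-f)\}\|_2\le L^{-2}\|g\|_Q
\end{equation}
whenever $g$ is a coordinate of $f^\circ$ or a padded feature of some $\psi^{(a)}$.

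\begin{lemma}[A balanced function acts as a score]\label{lem:score}
If $f$ is balanced, then $\Sigma=Q(f^\circ f^{\circ\top})$ has eigenvalues in $[1/C,C]$, and the statistic $\widehat h=\Sigma^{-1}J^{-1/2}\sum_jf^\circ(Y_j)$ has the following properties.

\textup{(a)} Under $P_\theta^n$, for every $\theta=\theta_k+h/\sqrt n$ in the cell,
\[
\|\E_\theta\widehat h-h\|_2\le\frac CL,\qquad \E_\theta\|\widehat h-h\|_2^4\le C,\qquad
d_{\rm C}\{\mathcal L(\widehat h-h),\N(0,\Sigma^{-1})\}\le\frac CL .
\]

\textup{(b)} If $h$ is uniform on $[-L,L]^d$ and $X^n\mid h\sim\PP[h^\top f]$, then the laws of $(X^n,h)$ and $(X^n,\widehat h+\Sigma^{-1/2}Z)$ are within $C/L$ in total variation.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:bvm}}\label{app:bvm}

We proceed in four steps. The first two construct a function $f_k$ for each cell, starting from $f_k=0$.

\medskip
\noindent{\bf Step 1: Balancing.}
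To \emph{update} $f$ with a scalar function $g$ means to replace it by
\[
\clip_{L^2}\Bigl[f+\frac{Q\{g(\bar S-f)\}}{\|g\|_Q^2}\,g\Bigr],
\]
with no change if $\|g\|_Q=0$. Clipping moves no coordinate away from $\bar S$. Hence $\|\bar S-f\|_Q^2$ decreases by at least
\[
\delta(g)=\|Q\{g(\bar S-f)\}\|_2^2\big/\|g\|_Q^2,\qquad 0/0=0 .
\]
In a \emph{balancing round}, each cell whose function is not balanced is updated with a function that violates~\eqref{eq:balanced}. Each such update has $\delta(g)>L^{-4}$, and $\|\bar S\|_Q^2\le C$. All cells are therefore balanced after at most $CL^4$ consecutive balancing rounds.

\medskip
\noindent{\bf Step 2: Testing.}
Suppose all $f_k$ are balanced. For a network $\varphi$ as in part~(a), define
\[
\varphi_{k,h,z}(x^n)=\varphi\Bigl(x^n,\theta_k+\frac h{\sqrt n}\Bigr)-\varphi\Bigl(x^n,\theta_k+\frac{\widehat h_k(x^n)+\Sigma_k^{-1/2}z}{\sqrt n}\Bigr)\in[-1,1]
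\]
and, with $h$ uniform on $[-L,L]^d$,
\[
\operatorname{Adv}(\varphi)=\sum_k\pi_k\,\E_{h,Z}\bigl(\PP_k[h^\top\bar S_k]-\PP_k[h^\top f_k]\bigr)\varphi_{k,h,Z}.
\]
Draw $t$ uniformly from $[0,1]$. Let $\Gamma_k$ be the padded feature of $\varphi_{k,h,Z}$ formed with datasets drawn from $\PP_k[h^\top\{t\bar S_k+(1-t)f_k\}]$. Integrating the derivative in Lemma~\ref{lem:pad} over $t$ gives
\[
\operatorname{Adv}(\varphi)=\sum_k\pi_k\,\E\bigl[h^\top Q_k\{\Gamma_k(\bar S_k-f_k)\}\bigr].
\]
Since $\|h\|_2^2\le dL^2$ and $\E\|\Gamma_k\|_{Q_k}^2\le3$, the Cauchy--Schwarz inequality yields
\[
\operatorname{Adv}(\varphi)^2\le3dL^2\sum_k\pi_k\,\E\,\delta_k(\Gamma_k).
\]
If some $\varphi$ has $|\operatorname{Adv}(\varphi)|>1/L$, we perform a \emph{testing round}. In each cell we fix a realization of $\Gamma_k$ for which $\delta_k(\Gamma_k)$ is at least its mean, and update $f_k$ with it. The same network $\varphi$ serves all cells. The sum $\sum_k\pi_k\|\bar S_k-f_k\|_{Q_k}^2$ falls by at least $1/(3dL^4)$, and we return to Step~1.

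This sum starts below $C$ and never increases, so there are at most $CL^4$ testing rounds and $CL^8$ rounds in all. At the end, every $f_k$ is balanced, and
\begin{equation}\label{eq:adv}
|\operatorname{Adv}(\varphi)|\le1/L\quad\text{for every $\varphi$ as in part~(a)}.
\end{equation}

\noindent{\bf Step 3: Network construction.}
Let $\sigma$ be the ReLU function. The network first computes
\[
e_k=1\wedge\sigma\bigl(L-\sqrt n\|F_0(X^n)-\theta_k\|_\infty\bigr),
\]
at most one of which is nonzero. Suppose that $e_k=1$. A cell-dependent constant $\beta_k$ is then equal to $\sum_l\beta_le_l$. For a signal $u$ with a known bound $|u|\le B$, the product $\beta_ku$ is equal to
\[
\sum_l\beta_l\bigl[\sigma\{u-B(1-e_l)\}-\sigma\{-u-B(1-e_l)\}\bigr].
\]
Each of these lookups has size $O(N)$.

The network maintains the values $f_k(Y_1),\ldots,f_k(Y_J)$ through the rounds. For each of the $J$ observed blocks and each of the $J$ positions, a round uses one copy of $F_0$ or two copies of $\varphi$. It also uses $O(nd_X)$ lookups, for the padding data, the centering constants and the coefficients. On a padded dataset, $\widehat h_k$ is a cell-dependent affine function of the current value of $f_k$ at the observed block. This value is already available, so no earlier round has to be recomputed. A round thus adds at most $CJ^2(W+nd_XN)\le CJ^2W$ to the size, and the total is at most $CJ^2L^8W=CL^{48}W$.

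We obtain a network $T'$ that equals $T_k=\theta_k+\widehat h_k/\sqrt n$ whenever $e_k=1$. Define
\[
T=F_0+\clip_{L^{1/4}/\sqrt n}(T'-F_0),\qquad
\widehat V=\sum_ke_k\Sigma_k^{-1}+\Bigl(1-\sum_ke_k\Bigr)I_d .
\]
Set $V=\Sigma_k^{-1}$ on cell $k$ and $V=I_d$ outside the cells. The bounds on $T$, $\widehat V$ and $V$ follow from the boundedness of $F_0$ and Lemma~\ref{lem:score}.

\medskip
\noindent{\bf Step 4: Conclusion.}
Let $\mathcal E$ be the event that $\theta$ lies in a cell $k$, $e_k=1$ and $T=T_k$. Within cell $k$, the event $e_k\ne1$ requires $\sqrt n\|F_0-\theta\|_\infty>L-1-\|h\|_\infty$. For uniform $h$, the variable $L-\|h\|_\infty$ has density at most $d/L$. By Assumption~\ref{a:pilot} and Markov's inequality, this event therefore has probability at most $C/L$. The fourth moments of $F_0$ and $T_k$ also give $\PP(\sqrt n\|T_k-F_0\|_\infty>L^{1/4}\mid\theta)\le C/L$. Hence $\QQ_n(\mathcal E^c)\le C/L$.

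On $\mathcal E$, we have $\widehat V=V(\theta)$ and $\sqrt n(T-\theta)=\widehat h_k-h$. On $\mathcal E^c$, we have $\|\sqrt n(T-\theta)\|_2^4\le CL+C\|\sqrt n(F_0-\theta)\|_2^4$. Part~(b) now follows from Lemma~\ref{lem:score}(a).

For part~(a), restrict to $\mathcal E$, make $h$ uniform, and apply Lemma~\ref{lem:local}. The difference of expectations in part~(a) is then within $C/L$ of
\[
\sum_k\pi_k\,\E_{h,Z}\PP_k[h^\top\bar S_k]\varphi_{k,h,Z}
=\operatorname{Adv}(\varphi)+\sum_k\pi_k\,\E_{h,Z}\PP_k[h^\top f_k]\varphi_{k,h,Z}.
\]
Both terms are at most $C/L$ in absolute value, by~\eqref{eq:adv} and Lemma~\ref{lem:score}(b). \qed

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:few}}

Put $D=1/\varepsilon$. The tests used below have size at most $W+D^C$. Apply Theorem~\ref{thm:bvm} at this size and with accuracy $\varepsilon^2$. The resulting network $(T,\widehat V)$, and the competitors built from it below, have size at most $\varepsilon^{-\kappa}W$ for a suitable $\kappa$.

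Write $v=\sqrt n(\theta-T)$. For either of the choices $B(V)=I_d$ and $B(V)=V^{-1}$,
\begin{equation}\label{eq:quad}
\E[v^\top B(\widehat V)v]\le\E\tr\{B(\widehat V)\widehat V\}+C\varepsilon .
\end{equation}
To see this, truncate the quadratic form at $D$, which costs $C/D$ by the fourth-moment bound. Replacing $\widehat V$ by $V(\theta)$ then costs $CD\varepsilon^2$. Given $\theta$, the truncated expectation is an integral over $[0,D]$ of probabilities of complements of ellipsoids. Replacing $v$ by a $\N\{0,V(\theta)\}$ vector therefore costs another $CD\varepsilon^2$ on average, and~\eqref{eq:quad} follows.

\medskip
\noindent{\bf Step 1: Upper tail of a log density.}
For $q\in\F_{\rm post}(W)$, put $\lambda(x^n,\theta)=\log q(\theta\mid x^n)-(d/2)\log n$. We claim that
\begin{equation}\label{eq:tail}
\QQ_n\{\lambda(X^n,\theta)>y\}\le Ce^{-y/2}.
\end{equation}
Let $A_\theta=\{x^n:\lambda(x^n,\theta)>y\}$. If $\vartheta\in\Theta$ and $\|\vartheta-\theta\|_2\le n^{-1/2}$, then Assumption~\ref{a:regular} and the Cauchy--Schwarz inequality give $P_\theta^n(A_\theta)^2\le(1+C/n)^nP_\vartheta^n(A_\theta)$. By convexity of $\Theta$, the set of such $\vartheta$ has volume at least $cn^{-d/2}$. Since $\pi$ has a bounded density,
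\[
\QQ_n(\lambda>y)^2\le Cn^{d/2}\int_\Theta\E_\vartheta\bigl[\operatorname{vol}\{\theta:\lambda(X^n,\theta)>y\}\bigr]d\vartheta\le Ce^{-y},
\]
where the last step uses $\int q\le1$.

\medskip
\noindent{\bf Step 2: Lower bound for the logarithmic loss.}
Let $g_V$ be the density of $\N(0,V)$, and put $g=g_{\widehat V}$ and $\mathcal H=-\E\int g\log g$. Given $X^n$, the function $\bar q(w)=\exp\lambda(X^n,T+w/\sqrt n)$ has integral at most one. By~\eqref{eq:tail} and Theorem~\ref{thm:bvm}(a) with $\varphi=(D+\clip_D\lambda)/(2D)$,
\[
-\R_{\rm post}(q)\le\E\clip_D\lambda(X^n,\theta)+Ce^{-D/2}\le\E\int g\log(\bar q+e^{-D})+C\varepsilon .
\]
The inequalities $\log x\le2(\sqrt x-1)$ and $\int\sqrt g\le C$ give
\[
\int g\log\frac{\bar q+e^{-D}}g\le2\int\sqrt{g\bar q}-2+Ce^{-D/2}\le-\int(\sqrt g-\sqrt{\bar q})^2+Ce^{-D/2}.
\]
Since $\|g-\bar q\|_{L^1}^2\le4\int(\sqrt g-\sqrt{\bar q})^2$, we conclude that
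\begin{equation}\label{eq:postlower}
\R_{\rm post}(q)\ge\mathcal H+\tfrac14\E\|q(\cdot\mid X^n)-\N(T,\widehat V/n)\|_{L^1}^2-C\varepsilon .
\end{equation}

\noindent{\bf Step 3: A nearly Gaussian competitor.}
By Lemma~\ref{lem:lip}, a ReLU network $\chi$ of size $D^C$ satisfies $|\chi(w,V)-\log g_V(w)|\le\varepsilon$ for $w\in[-D,D]^d$ and all symmetric $V$ with eigenvalues in $[1/C,C]$. Define $q_1$ by
\[
\log q_1(\theta\mid X^n)-\frac d2\log n=\chi(\clip_Dv,\widehat V)-\|v-\clip_Dv\|_1-2\varepsilon .
\]
Its mass is at most $e^{-\varepsilon}+Ce^{-cD^2}(2D+2)^d\le1$. For $\theta\in\Theta$, we have $|\log q_1|\le C(D^2+\sqrt n)\le n$. Hence $q_1\in\F_{\rm post}(\varepsilon^{-\kappa}W)$. The right side of the display is at least $\log g(v)-3\varepsilon-C\|v\|_2^2\,1\{\|v\|_\infty>D\}$. By~\eqref{eq:quad} and the fourth-moment bound, $\R_{\rm post}(q_1)\le\mathcal H+C\varepsilon$. Together with~\eqref{eq:postlower}, this proves part~(a).

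\medskip
\noindent{\bf Step 4: Squared-error loss.}
By Lemma~\ref{lem:lip} and clipping, the function $u\mapsto(\|u\|_2^2\wedge D)/D$ is uniformly within $\varepsilon^2$ of a $[0,1]$-valued ReLU network of size $D^C$. Evaluate this network at $\sqrt n(F-\theta)$ and apply Theorem~\ref{thm:bvm}(a). With $w=\sqrt n(F-T)$, we obtain
\[
\R_{\rm est}(F)\ge\E\bigl[\|w-\widehat V^{1/2}Z\|_2^2\wedge D\bigr]-C\varepsilon .
\]
Choose a constant $C_1$ with $C_1\ge2(\tr\widehat V+1)$ always; we may assume $D\ge C_1$. If $\|w\|_2^2\le C_1$, the expectation over $Z$ is at least $\tr\widehat V+\|w\|_2^2-C/D$. Otherwise it is at least $C_1/2$, because $w^\top\widehat V^{1/2}Z\le0$ with probability $1/2$. Thus
\[
\R_{\rm est}(F)\ge\E\tr\widehat V+\E[1\wedge\|w\|_2^2]-C\varepsilon .
\]
By~\eqref{eq:quad}, clipping $T$ to the smallest rectangle containing $\Theta$ gives
\begin{equation}\label{eq:estupper}
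\R^*_{\rm est}(\varepsilon^{-\kappa}W)\le\E\tr\widehat V+C\varepsilon .
\end{equation}
These two bounds prove the first claim of part~(b).

\medskip
\noindent{\bf Step 5: Linearity.}
We may assume that $\Delta=\Delta(F)\le1$. For a permutation $\tau$ of the observations, let $F^\tau$ denote $F$ applied to the permuted data. It has the same size and risk as $F$, so Step~4 shows that it is close to $T$. By exchangeability it is also close to $T^\tau$. Hence $\E[1\wedge n\|T-T^\tau\|_2^2]\le C\Delta$.

In the notation of Appendix~\ref{app:bvm}, let $H=\widehat h_k-h$ when $\theta$ is in cell $k$, and $H=0$ outside the cells. Then $H=\sqrt n(T-\theta)$ except with probability $C\varepsilon^2$, and $\E\|H\|_2^4\le C$. The Cauchy--Schwarz inequality gives $\E\|H-H^\tau\|_2^2\le C\Delta^{1/2}$ for every $\tau$.

Given $\theta$, let $H=\sum_{U\subseteq\{1,\ldots,n\}}H_U$ be the orthogonal Hoeffding decomposition \citep[Section~11.4]{vdv}. Since $H$ is a sum over blocks, $H_U=0$ unless $U$ lies within one block. Take $\tau$ uniformly at random. If $|U|\ge2$, then $(H^\tau)_U=0$ with probability at least $1-1/J\ge1/2$. Next, write $H_{\{i\}}=g_i(X_i)$ and $\bar g=n^{-1}\sum_ig_i$. The average of $(H^\tau)_{\{i\}}$ over $\tau$ is $\bar g(X_i)$. Orthogonality and Jensen's inequality now give
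\[
\E_\tau\E\|H-H^\tau\|_2^2\ge\frac12\,\E\Bigl\|H-H_\varnothing-\sum_i\bar g(X_i)\Bigr\|_2^2 .
\]
By Lemma~\ref{lem:score}(a), $\|H_\varnothing\|_2\le C\varepsilon^2$. The second claim of part~(b) follows with $\xi_\theta=\sqrt n\,\bar g$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:few}]
For both losses,
\begin{equation}\label{eq:bounded}
-C\le\R^*(W)\le C\qquad\text{for all }W\ge CW_0 .
\end{equation}
The lower bound follows from~\eqref{eq:tail} and $\R_{\rm est}\ge0$. For the upper bound, use $F_0$ and the density $(\sqrt n/2)^d\exp(-\sqrt n\|\theta-F_0\|_1)$. Put $r_j=\R^*(2^jW_0)$ and $\ell=\lceil\kappa\log_2(1/\varepsilon)\rceil$. The differences $r_j-r_{j+\ell}$ are nonnegative, and by~\eqref{eq:bounded} their sum over $j\ge C$ is at most $C\ell$. Hence at most $C\ell/\varepsilon$ of them exceed $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trained}}

Let $j_n=\lceil C_2/\eta\rceil$ for a large constant $C_2$, and put $\bar W=W_{j_n+1}$. Then
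\[
\bar W\le W_0\exp(C\sqrt{\log n}\,\log\log n)=W_0n^{o(1)} .
\]
Both normalized losses are bounded by $Cn$ and are $Cn$-Lipschitz in the network output. Symmetrization, the maximal inequality for finitely many Rademacher averages, and Lemma~\ref{lem:entropy} at scale $1/M$ give, in outer expectation,
\[
\E\sup_{G\in\F(\bar W)}|\widehat\R_M(G)-\R(G)|\le Cn\bar W\sqrt{\frac{\log(Mn)}M}\le n^{-1/2+o(1)} .
\]
With probability tending to one, this supremum is therefore at most $n^{-1/4}=o(\eta)$. On this event,~\eqref{eq:bounded} shows that $|\widehat\R_M(\widehat G_j)|\le C$ for $1\le j\le j_n+1$. Every step before stopping lowers the empirical risk by more than $\eta$, so $\widehat\jmath\le j_n$. By~\eqref{eq:stop},
\[
\R(\widehat G_{\widehat\jmath})\le\widehat\R_M(\widehat G_{\widehat\jmath+1})+\eta+o(\eta)\le\R^*(\Lambda W_{\widehat\jmath})+2\eta .
\]
Conditionally on $\mathcal D_M$, apply Theorem~\ref{thm:gap} with $W=W_{\widehat\jmath}$ and $\varepsilon=\Lambda^{-1/\kappa}$, and let $T_n$ and $V_n$ be the resulting $T$ and $V$. Then $\Delta(\widehat G_{\widehat\jmath})\le2\eta+\varepsilon\to0$. This proves the linear expansion, the limit~\eqref{eq:normal} for $T_n$, and the $L^1$ convergence in part~(b).

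Under squared-error loss we also have $\sqrt n(\widehat F-T_n)\to0$ in probability, so Lemma~\ref{lem:convex}(b) transfers~\eqref{eq:normal} from $T_n$ to $\widehat F$. Finally, the integral in~\eqref{eq:coverage} differs by $o_P(1)$ from
\[
\Phi\bigl\{\sqrt n(\theta_a-T_{n,a})/V_{n,aa}(\theta)^{1/2}\bigr\},
\]
where $\Phi$ is the standard normal distribution function. By~\eqref{eq:normal} for $T_n$, the law of this variable given $(\theta,\mathcal D_M)$ converges in probability to the uniform law. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

Fix $g:\{0,1\}^n\to\{-1,1\}$. Let $A$ and $A'$ be independent signs with mean $\theta$, let $U$ be independent of them and uniform on $\{0,1\}^n$, and observe
\[
X=(A,\;A'g(U),\;U).
\]
Assumption~\ref{a:regular} holds with $K=4$, the Fisher information is $2/(1-\theta^2)$, and the clipped average of the $A_i$ satisfies Assumption~\ref{a:pilot}. The average of all $2n$ signs $A_i$ and $A_i'$ is a function of the data and has risk $11/24$.

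Now draw the values of $g$ as independent uniform signs, and write $\R_g(F)$ for the risk of a fixed estimator $F$ with values in $\Theta$. The $U_i$ are distinct except with probability $n^22^{-n}$. When they are distinct, averaging over $g$ makes the $A_i'g(U_i)$ uniform signs that are independent of $\theta$ and of all $(A_i,U_i)$. Hence $\E_g\R_g(F)\ge r_n-n^32^{-n}$, where $r_n$ is the normalized Bayes risk based on $A_1,\ldots,A_n$ alone. The classical Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv} and Fatou's lemma give $\liminf r_n\ge\int(1-\theta^2)\,d\pi=11/12$.

Changing one value of $g$ changes $\R_g(F)$ by at most $n^22^{-n}$. By the bounded differences inequality, $\R_g(F)$ falls below its mean by more than $1/n$ with probability at most $\exp(-2^n/n^6)$. The set $\X^n$ has $2^{n(n+2)}$ points, so Lemma~\ref{lem:entropy} gives an $n^{-2}$-net of $\F_{\rm est}(2^{n/3})$ with at most $\exp(Cn^22^{2n/3})$ elements. Passing to this net changes a risk by at most $2/n$. For large $n$, a union bound therefore yields a function $g$ with $\R^*_{\rm est}(2^{n/3})\ge11/12-o(1)$. The last claim follows from~\eqref{eq:estupper} and Theorem~\ref{thm:bvm}(b), because the sizes in Theorem~\ref{thm:trained} are at most $n^{5/2+o(1)}$. \qed

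\section{Proofs of the Technical Lemmas}\label{app:lemmas}

\subsection{Local expansion (Lemma~\ref{lem:local})}

Write $dP_\theta/dP_{\theta_k}=1+\rho$, where $\rho=h^\top s_{\theta_k}/\sqrt n+e$. Under $P_{\theta_k}$, both $\rho$ and $e$ are centered, $\|e\|\le CL^2/n$, and $m\|\rho\|^2\le CL^2/J\le1$. Expand $\prod_{i\le m}\{1+\rho(y_i)\}$. The terms of order at least two are orthogonal, and their squared norms sum to
\[
(1+\|\rho\|^2)^m-1-m\|\rho\|^2\le(m\|\rho\|^2)^2\le CL^4/J^2 .
\]
Also $\|\sum_ie(y_i)\|_Q\le C\sqrt mL^2/n\le CL^2/J$. Thus $\|dP_\theta^m/dQ-1-h^\top S/\sqrt J\|_Q\le CL^2/J$.

Since $S$ is centered and $Q\|S\|_2^4\le C$, we have $\|\bar S\|_Q\le C$ and $\|S-\bar S^\circ\|_Q\le\|S-\bar S\|_Q\le C/L^2$. This proves the first bound. The density $1+h^\top\bar S^\circ/\sqrt J$ is at least $1/2$, so the $\chi^2$ divergence of $P_\theta^m$ from the corresponding law is at most $C/(L^2J)$. Each leftover observation contributes at most $CL^2/n$. The Kullback--Leibler divergence of $P_\theta^n$ from $\PP[h^\top\bar S]$ is therefore at most $C/L^2$, and Pinsker's inequality completes the proof. \qed

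\subsection{Padding (Lemma~\ref{lem:pad})}

Put $\bar\psi_j(y)=\E\psi_j(y)$, which is the conditional mean of $\psi$ given $Y_j=y$ under $\PP[u]$. Differentiating the product density gives
\[
\frac d{dt}\PP[u+tv]\psi\Big|_{t=0}=\frac1{\sqrt J}\sum_jQ(\bar\psi_jv^\circ)=\E\,Q(\Gamma v).
\]
The variables $\bar\psi_j(Y_j)-\PP[u]\psi$ are projections of $\psi$ onto mutually orthogonal subspaces. Since the block density is at least $1/2$,
\[
\|\E\Gamma\|_Q^2\le\sum_j\|\bar\psi_j^\circ\|_Q^2\le2\sum_j\operatorname{Var}_{\PP[u]}\bar\psi_j(Y_j)\le2\operatorname{Var}_{\PP[u]}\psi\le2 .
\]
The $J$ padding datasets are independent, so $\E\|\Gamma-\E\Gamma\|_Q^2\le J^{-1}\sum_j\E\|\psi_j^\circ\|_Q^2\le1$. Adding the two bounds gives the claim. \qed

\subsection{A balanced function acts as a score (Lemma~\ref{lem:score})}

\noindent{\bf Step 1: Eigenvalues.}
The upper bound follows from $\|f\|_Q\le2\|\bar S\|_Q\le C$. For the lower bound, put $\mu_a(h)=A\,\PP[h^\top\bar S]\psi^{(a)}$. By Assumption~\ref{a:pilot} and Lemma~\ref{lem:local},
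\[
|\mu_a(h)-h_a|\le K+CA/L\le K+1\qquad\text{for }h\in[-A,A]^d .
\]
Integrating along coordinate $b$ shows that the average of $\partial_b\mu_a$ over this cube is within $(K+1)/A=1/(2d)$ of $1\{a=b\}$.

Draw $h$ uniformly from the cube. Let $\Gamma=(\Gamma_1,\ldots,\Gamma_d)^\top$ consist of padded features of $\psi^{(1)},\ldots,\psi^{(d)}$, with datasets drawn from $\PP[h^\top\bar S]$. By Lemma~\ref{lem:pad}, the averaged Jacobian is $A\,\E Q(\Gamma\bar S^\top)$, so this matrix is within $1/2$ of $I_d$ in operator norm. By~\eqref{eq:balanced}, replacing $\bar S$ by $f$ changes it by $O(L^{-2})$. Since $\Gamma$ is centered, every unit vector $w$ satisfies
\[
\tfrac14\le A\|\E Q(\Gamma f^{\circ\top}w)\|_2\le A\sqrt{3d}\,(w^\top\Sigma w)^{1/2}.
\]

\noindent{\bf Step 2: Sampling distribution.}
Applying~\eqref{eq:balanced} to the coordinates of $f^\circ$ gives $Q(f^\circ\bar S^\top)=\Sigma+O(L^{-2})$. By Lemma~\ref{lem:local},
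\[
\sqrt J\,P_\theta^mf^\circ=Q(f^\circ\bar S^\top)h+O(1/L)=\Sigma h+O(1/L),
\]
which proves the bound on the mean. The same lemma gives $\|P_\theta^m-Q\|_{\rm TV}\le CL/\sqrt J$. Since $\|f^\circ\|_2\le CL^2$, the covariance of $f$ under $P_\theta^m$ is $\Sigma+O(L^5/\sqrt J)$. The centered fourth moment of $\widehat h$ is then at most $C+CL^8/J\le C$. By Lemma~\ref{lem:convex}(a), the law of $\widehat h-h$ is within $CL^6/\sqrt J$ in $d_{\rm C}$ of the normal law with the same mean and covariance. That law is within $C/L$ of $\N(0,\Sigma^{-1})$ in total variation. This proves part~(a).

\medskip
\noindent{\bf Step 3: Posterior of the surrogate model.}
Put $\widehat\Sigma=J^{-1}\sum_jf^\circ(Y_j)f^\circ(Y_j)^\top$. We have $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$. Hence, uniformly in $h\in[-L,L]^d$,
\[
\Bigl|\log\frac{d\PP[h^\top f]}{d\PP[0]}-h^\top\Sigma\widehat h+\frac12h^\top\Sigma h\Bigr|\le\zeta:=dL^2\|\widehat\Sigma-\Sigma\|_{\rm op}+\frac{CL^9}{\sqrt J}.
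\]
Under each $\PP[h^\top f]$, the matrix $\widehat\Sigma$ has bias $O(L^7/\sqrt J)$ and standard deviation $O(L^4/\sqrt J)$. Since $\sqrt J=L^{10}$, it follows that $\E\zeta\le C/L$.

By the display, the posterior of $h$ is within $2\zeta$ in total variation of $\N(\widehat h,\Sigma^{-1})$ conditioned on $[-L,L]^d$. On average, removing the conditioning costs the probability that $h'=\widehat h+\Sigma^{-1/2}Z$ falls outside the cube. Under $\PP[h^\top f]$, the statistic $\widehat h$ has mean $h$ and covariance at most $\frac32\Sigma^{-1}$. Chebyshev's inequality therefore gives
\[
\PP(h'\notin[-L,L]^d)\le\E\bigl[1\wedge C(L-\|h\|_\infty)^{-2}\bigr]\le C/L,
\]
which proves part~(b). \qed

\section{General Tools and Standard Results}\label{app:tools}

\begin{lemma}[ReLU approximation]\label{lem:lip}
Let $g$ be $\ell$-Lipschitz for the norm $\|\cdot\|_1$ on a set $E\subset\mathbb R^p$, and let $E_\delta\subseteq E$ be a finite $\delta$-net in this norm. Then $x\mapsto\min_{z\in E_\delta}\{g(z)+\ell\|x-z\|_1\}$ is an $\ell$-Lipschitz ReLU network of size $O(p|E_\delta|)$ that is within $2\ell\delta$ of $g$ on $E$.
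\end{lemma}

\begin{proof}
For $x\in E$, every term of the minimum is at least $g(x)$, and the term at the nearest net point is at most $g(x)+2\ell\delta$. Absolute values and pairwise minima are ReLU networks of constant size.
\end{proof}

\begin{lemma}[Covering numbers]\label{lem:entropy}
Consider any class of ReLU networks of size at most $W$, where $W\ge W_0$, with input $x^n$ or $(x^n,\theta)$ and at most $d$ outputs. Suppose the outputs lie in $[-n,n]$ on a given set of $N'$ inputs. For $\delta\le1$, the restrictions to this set have a $\delta$-net in the supremum norm with at most $\exp\{CW^2\log(eN'n/\delta)\}$ elements.
\end{lemma}

\begin{proof}
There are at most $\exp(CW\log W)$ graphs. For a fixed graph, each output is computed from $O(W)$ real parameters by $O(W)$ arithmetic operations and comparisons, so its pseudo-dimension is $O(W^2)$ \citep[Theorem~8.4]{ab}. A class with pseudo-dimension $p$ and range $[-n,n]$ has covering number at most $(CN'n/\delta)^p$ on $N'$ points \citep[Theorem~12.2]{ab}.
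\end{proof}

The last two facts are due to \citet{bentkus} and \citet{ball}, respectively.

\begin{lemma}[Gaussian approximation on convex sets]\label{lem:convex}
\textup{(a)} If $\xi_1,\ldots,\xi_J$ are i.i.d.\ in $\mathbb R^d$ with mean zero and covariance $I_d$, then
\[
d_{\rm C}\Bigl\{\mathcal L\Bigl(J^{-1/2}\sum_j\xi_j\Bigr),\N(0,I_d)\Bigr\}\le C\,\E\|\xi_1\|_2^3/\sqrt J .
\]
\textup{(b)} The standard Gaussian measure of the $\delta$-neighborhood of the boundary of a convex set in $\mathbb R^d$ is at most $C\delta$.
\end{lemma}

\end{document}
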